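# Feedback Bilinearization of Generic Analytic Control-Affine Systems: A Sharp Local Threshold on the Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact finite-dimensional Koopman bilinear models exist only under restrictive Lie-algebraic conditions. We determine how far state feedback removes these conditions when it may reduce the number of inputs. Near an equilibrium, a generic analytic control-affine system with $n$ states and $m<n$ independent inputs can be made exactly bilinear by static feedback, with $k$ inputs remaining, if and only if $k(n-m)\le m$. In this range, the closed loop can be made conjugate to the bilinear Taylor model of the system, without lifting. Outside it, no smooth feedback and no continuous injective lifting of any finite dimension suffice. Moreover, every analytic system whose linear approximation satisfies $\operatorname{rank}(B,AB)=n$ can be locally transformed by feedback into a single chain of integrators. For generic $C^\infty$ systems we obtain the threshold to within one input. Finally, for analytic systems with a stable nonresonant drift, a dynamic feedback gives an exact bilinear model, for small inputs, on any compact positively invariant part of the basin on which a rank condition holds.

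## I. Introduction

Koopman-based control replaces a nonlinear control-affine system by a bilinear system in new coordinates $z=\psi(x)$ [3]. The replacement is rarely exact. Katayama and Susuki [2] showed that exactness forces the drift and control vector fields to generate a finite-dimensional Lie algebra, and they suggested that this is nongeneric. Exact linear models are even more constrained [4], [5].

Katayama, Mauroy, and Susuki [1] approached the problem by freezing the input. Under stability and nonresonance assumptions, they obtained a global linearization $\psi^u$ for each constant $u$. They also observed that a time-varying input produces an extra term ${\rm D}_u\psi^u\,\dot u$, which destroys the model. In [1, Remark 5] and the discussion after it, they proposed to reach stabilizable systems through a feedback $u=\alpha(x)+\beta(x)v$ that gives the closed loop a suitable Lie algebra. When such a feedback exists was left open.

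We answer this question locally for generic analytic systems, allowing $v$ to have fewer components than $u$. With $n$ states and $m<n$ independent inputs, the largest number of inputs that an exactly bilinear closed loop can keep is
$$
\left\lfloor \frac{m}{n-m}\right\rfloor .
$$
Thus exact feedback bilinearization with at least one input is generically possible when $m\ge n/2$, and generically impossible when $m<n/2$.

There are three main results. Theorem 1 replaces Lie-algebraic conditions by a rank condition on first brackets, in both the analytic and the smooth category. Theorem 2 shows that the resulting analytic range is optimal, even against liftings of arbitrary dimension. Theorem 3 is global in the state. It takes the Koopman linearization of a stable analytic drift as Cauchy data and produces a parameterized linearization that stays exact under small time-varying inputs.

The rest of this section collects notation and known results. Section II reduces the problem to a Cauchy problem. Sections III and IV contain the local and global results, Section V gives an example, and Section VI concludes. The longer proofs are in the Appendix.

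### A. Preliminary

*Notations.* Smooth means $C^\infty$. For a vector field $Y$ and a map $f$, we write $Yf={\rm D}f\cdot Y$ for the action of the Koopman generator, so that $[X,Y]=XY-YX$. The derivative of a matrix function $G$ in the direction $\eta$ is ${\rm D}G[\eta]$. For a matrix $M$ of full row rank, $M^+=M^\top(MM^\top)^{-1}$. Standard basis vectors are denoted by $\epsilon_j$. A function is *flat* at $0$ if its Taylor series there vanishes. A matrix with eigenvalues $\lambda_i$ is *nonresonant* if $\lambda_i\ne\sum_jl_j\lambda_j$ for all $i$ and all integers $l_j\ge0$ with $\sum_jl_j\ge2$.

*Known results.* Besides the Cauchy–Kovalevskaya theorem, we use the following.

**Proposition 1** (see [6], [7]). *Let $X$ be an analytic vector field with $X(0)=0$, and let $\Lambda={\rm D}X(0)$ be Hurwitz and nonresonant. There is a unique analytic diffeomorphism $\Phi$ from the basin of $0$ onto an open set such that $\Phi(0)=0$, ${\rm D}\Phi(0)=I$, and $X\Phi=\Lambda\Phi$. If $X$ is a formal power series, $\Phi$ exists as a formal power series.*

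This is Poincaré's theorem, extended to the basin along the flow. We call $\Phi$ the *Koopman linearization* of $X$.

**Proposition 2** (Nash–Moser; [8, Part III, Theorem 1.1.3]). *Let $P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If ${\rm D}P$ has a smooth tame family of right inverses, then $P$ is locally surjective.*

Smooth functions on a closed ball, graded by the $C^a$ norms, form a tame space. Nonlinear differential operators are smooth tame maps [8, Part II].

## II. Feedback Bilinearization as a Cauchy Problem

Consider the smooth plant
$$
\dot x=F(x)+G(x)u,\qquad x\in\mathbb O\subset\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}
$$
where $\mathbb O$ is an open neighborhood of $0$ and $G=(G_1,\dots,G_m)$. The following is assumed throughout.

**Assumption 1.** $F(0)=0$, and $G(x)$ has rank $m<n$ on $\mathbb O$.

Fix $1\le k\le m$ and put
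$$
c=n-m,\quad A={\rm D}F(0),\quad B=G(0),\quad b_j=G_j(0),\quad B_j={\rm D}G_j(0).
$$
The *bilinear Taylor model* with the first $k$ inputs is
$$
\dot z=Az+\sum_{j=1}^kv_j(b_j+B_jz). \tag{2}
$$
Adjoining the constant observable puts it in the homogeneous form used in [1], [2].

**Definition 1.** The plant is *$k$-bilinearizable* if, near $0$, there are a smooth feedback
$$
u=\alpha(x)+\beta(x)v,\qquad v\in\mathbb R^k,\quad \operatorname{rank}\beta(0)=k, \tag{3}
$$
and a continuous injective map $\psi$ into some $\mathbb R^N$ with the following property. Along all closed-loop trajectories with constant $v$, the variable $z=\psi(x)$ satisfies one fixed system $\dot z=A'z+\sum_jv_j(b_j'+B_j'z)$.

The weak requirement on $\psi$ strengthens our negative result. The maps we construct are diffeomorphisms.

Let $\mathcal G(x)$ be the range of $G(x)$. Locally, choose a $c\times n$ matrix $\theta(x)$ with kernel $\mathcal G(x)$ and with the same regularity as $G$. Write $X_0=F$ and $X_j=G_j$, and define
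$$
\Omega_i(x)=\theta(x)\big([X_i,G_1](x),\dots,[X_i,G_m](x)\big)\in\mathbb R^{c\times m}.
$$

**Definition 2.** The plant is *$k$-regular* at $x$ if the $kc\times m$ matrix obtained by stacking $\Omega_0(x),\dots,\Omega_{k-1}(x)$ has rank $kc$. It is *strongly $k$-regular* at $x$ if, for every $\zeta\in\mathbb C^{k+1}\setminus\{0\}$, the map
$$
\mathbb C^m\times\mathbb C^c\to\mathbb C^{(k+1)c},\qquad (w,\phi)\mapsto\big(\Omega_i(x)w+\zeta_i\phi\big)_{i=0}^k
$$
is surjective.

Neither notion depends on $\theta$. Taking $\zeta=(0,\dots,0,1)$ shows that the second implies the first. Since $\Omega_0(0)=-\theta(0)AB$, being $1$-regular at $0$ means exactly that $\operatorname{rank}(B,AB)=n$.

Now let $\dot z=Y_0+\sum_{j=1}^kv_jY_j$ be a model to be matched. We eliminate the feedback and solve for the map $\pi$ from model states to plant states. With $F_0=F$ and $F_1=\dots=F_k=0$, the *matching equations* are
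$$
e_i(\pi):=\theta(\pi)\big(Y_i\pi-F_i(\pi)\big)=0,\qquad i=0,\dots,k. \tag{4}
$$
If a diffeomorphism $\pi$ solves (4), then the relations
$$
Y_0\pi=(F+G\alpha)\circ\pi,\qquad Y_j\pi=(G\beta\epsilon_j)\circ\pi \tag{5}
$$
define a feedback, and $\psi=\pi^{-1}$ transforms the closed loop into the model. An invertible feedback applied to the model does not change the solutions of (4).

System (4) has $(k+1)c$ equations and $n$ unknowns, and $(k+1)c\le n$ is the same as $kc\le m$. The next proposition solves it from data on a submanifold of codimension $k$. We use coordinates $(y,s)\in\mathbb R^d\times\mathbb R^k$ and put $H_j=\{s_{j+1}=\dots=s_k=0\}$.

**Proposition 3.** *Let the plant be analytic and let $K\subset H_0$ be compact. Let $Y_0,\dots,Y_k$ be analytic near $K$, with $Y_is_j=\delta_{ij}$ for $0\le i\le k$ and $1\le j\le k$. In particular, $Y_0$ and all $[Y_i,Y_j]$ are tangent to $H_0$. Let $\pi_0$ be an analytic map from a neighborhood of $K$ in $H_0$ into the domain of $\theta$. Assume:*

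1. *$e_0(\pi_0)=0$ near $K$, and $Y_0\pi_0=F(\pi_0)$ on $K$;*
2. *$[Y_i,Y_j]\pi_0-[X_i,X_j](\pi_0)\in\mathcal G(\pi_0)$ on $K$ for $0\le i<j\le k$;*
3. *the plant is $k$-regular on $\pi_0(K)$.*

*Then $\pi_0$ extends to an analytic solution $\pi$ of (4) near $K$, and $Y_i\pi=X_i(\pi)$ on $K$ for $0\le i\le k$. If $K$ is a point, the same holds for formal power series.*

*Proof.* See Appendix A. ∎

## III. Local Bilinearization of Control-Affine Systems

### A. Exact Matching Result

A model defined near $0\in\mathbb R^n$ is *compatible* with the plant if, for $1\le i,j\le k$,
$$
Y_0(0)=0,\quad {\rm D}Y_0(0)=A,\quad Y_j(0)=b_j,\quad [Y_i,Y_j](0)-[G_i,G_j](0)\in\mathcal G(0).
$$
The Taylor model (2) is always compatible.

**Theorem 1.** *Let $(A,(b_1,\dots,b_k))$ be controllable, and fix a compatible model. Assume that either*

*(a) the plant and the model are analytic, and the plant is $k$-regular at $0$; or*

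*(b) the plant and the model are smooth, and the plant is strongly $k$-regular at $0$.*

*Then, near $0$, there are a feedback (3) and a diffeomorphism $\psi$ that transforms the closed loop exactly into the model. They are analytic in case (a) and smooth in case (b), and*
$$
\alpha(0)=0,\quad \beta(0)=(I_k,0)^\top,\quad \psi(0)=0,\quad {\rm D}\psi(0)=I .
$$
*In particular, the closed loop can be transformed into (2).*

*Proof.* See Appendices B and C. ∎

The hypotheses involve only the values and first derivatives of the vector fields at the origin. For $k=1$, the model can even be taken linear.

**Corollary 1.** *Let the plant be analytic with $\operatorname{rank}(B,AB)=n$, or smooth and strongly $1$-regular at $0$. Then, near $0$, a static feedback with scalar $v$ and a diffeomorphism transform it into*
$$
\dot z_1=z_2,\quad\dots,\quad\dot z_{n-1}=z_n,\quad\dot z_n=v .
$$

*Proof.* The pair $(A,B)$ is controllable and $b_1\neq 0$. By Heymann's lemma [9], $(A+BL,b_1)$ is controllable for some matrix $L$. Replacing $F$ by $F+GLx$ changes no $\Omega_i(0)$, and it makes the model $\dot z=(A+BL)z+b_1v$ compatible. Apply Theorem 1 and pass to the Brunovský form. ∎

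### B. The Sharp Threshold

We say that a property holds for *generic* plants if there is a nonzero polynomial in finitely many Taylor coefficients of $(F,G)$ at $0$, other than $F(0)$, such that the property holds whenever this polynomial does not vanish. Such plants form an open dense set.

**Theorem 2.** *Let $1\le k\le m<n$ and $c=n-m$.*

*(a) If $kc\le m$, a generic analytic plant satisfies the hypotheses of Theorem 1(a) with the model (2). If $kc+\min\{k,c\}\le m$, a generic smooth plant satisfies those of Theorem 1(b).*

*(b) If $kc>m$, a generic smooth or analytic plant is not $k$-bilinearizable. In fact, for every smooth feedback (3), the closed-loop vector fields generate an infinite-dimensional Lie algebra on every neighborhood of $0$.*

*Consequently, a generic analytic plant is $k$-bilinearizable if and only if $k\le m/(n-m)$.*

*Proof.* See Appendix D. ∎

For example, a generic analytic plant with $12$ states and $9$ inputs has an exact bilinear closed loop with three inputs, and none with four. All $m$ inputs can be kept generically only when $m=n-1$. For smooth plants, the theorem determines the maximal $k$ to within one. Part (b) includes plants with Hurwitz $A$, so stabilizability alone cannot ensure the feedback sought in [1].

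**Remark 1.** We do not use the bilinearization criterion [1, Theorem 5], which needs an additional hypothesis. The fields $F=(-2x_1,-3x_2)^\top$ and $G=(x_2,x_1^2)^\top$ satisfy its assumptions: $[F,G]=-G$, and their linear parts obey the same relation. However, $G$ has an isolated zero while its linear part vanishes on a line, so no diffeomorphism fixing the origin relates the two.

*Related Work.* Linearization by invertible feedback requires involutivity conditions [10]. Sun and Xia [11] studied linearization by noninvertible feedback and gave some necessary conditions and some sufficient ones. Corollary 1 shows that, for analytic plants with $\operatorname{rank}(B,AB)=n$, no condition on the nonlinear terms is needed. Kazantzis and Kravaris [12] used a Poincaré-type theorem to obtain a linear closed loop with no remaining input, which corresponds to $k=0$.

The closest method is Gromov's theory of maps that send one distribution into another [13]; see also [14, Section 2]. Definition 2 is adapted from his $\Omega$-regularity. The direct analogue of his condition is $(k+1)$-regularity, which makes the linearization of (4) algebraically invertible but requires $m\ge(k+1)c$. For $k=1$ this means $m\ge 2n/3$. Theorem 1 reaches $m\ge n/2$ in the analytic case and $m>n/2$ in the smooth case, and it works at an equilibrium, where the model fields are linearly dependent.

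Several proof ideas have classical sources. Successive Cauchy problems are used in Janet's isometric embedding theorem [15]. Solving underdetermined linear equations through operator identities is an idea of [13, Section 2.3.8]. We combine it with free nilpotent approximation in the spirit of [16] and a trace argument of the kind used in [17]. Jet counts were used to exclude nilpotent and finite-dimensional frames of generic distributions in [18], [19]. Theorem 2(b) applies such a count to all $k$-input subsystems, with a jet order independent of the lifted dimension.

## IV. Global Bilinearization with a Parameter

We now let the linearizing map depend on a parameter, as in [1], and use feedback to compensate for the motion of the parameter.

**Assumption 2.** The plant is analytic, and $A$ is Hurwitz and nonresonant. The set $\mathbb X\ni0$ is a compact subset of the basin of $0$ for $F$, and it is positively invariant under $F$.

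For a stabilizable plant, $F$ may be taken to be the drift after an analytic stabilizing feedback. The parameter is the state $\xi=(p,q)\in\mathbb R^{k(k+3)/2}$ of the filter
$$
\dot p_j=-\mu p_j+v_j,\qquad \dot q_{0j}=-\mu q_{0j}-p_j,\qquad \dot q_{ij}=-\mu q_{ij}+p_iv_j, \tag{6}
$$
where $1\le j\le k$ and $1\le i<j$. The filter is itself bilinear.

**Theorem 3.** *Under Assumption 2, let the plant be $k$-regular at every point of $\mathbb X$. For all $\mu>0$ outside a countable set, there are analytic maps $\psi^\xi(x)$, $\alpha(x,\xi)$, and $\beta(x,\xi)$ on a neighborhood $\mathbb W$ of $\mathbb X\times\{0\}$ with the following properties.*

1. *The map $(x,\xi)\mapsto(\psi^\xi(x),\xi)$ is a diffeomorphism onto its image and is tangent to the identity at the origin. On $\mathbb X$, the map $\psi^0$ is the Koopman linearization of $F$, $\alpha(x,0)=0$, and $\beta(x,0)=(I_k,0)^\top$.*
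2. *Under (1), (6), and $u=\alpha(x,\xi)+\beta(x,\xi)v$, the variable $z=\psi^\xi(x)$ satisfies (2) exactly in $\mathbb W$.*
3. *There is $\delta>0$ such that, for $x(0)\in\mathbb X$, $\xi(0)=0$, and any measurable $v$ with $\|v\|_\infty\le\delta$, the trajectory stays in $\mathbb W$ for all $t\ge0$.*

*Proof.* See Appendix E. ∎

*Difference from the Frozen-Input Linearization.* The model of [1, Theorem 4] is exact for constant inputs. In Theorem 3, the input may vary arbitrarily fast, and no condition is placed on the Lie algebra of the plant beyond the rank of first brackets. For $k=1$, the condition is $\operatorname{rank}(G,[F,G])=n$ on $\mathbb X$, and the controller has two states. The cost is a bound on the amplitude of $v$, which depends on $\mathbb X$. We do not claim that regularity on all of $\mathbb X$ is generic.

## V. An Example

Let $\gamma:\mathbb R^4\to\mathbb R$ be any analytic function with $\gamma(0)=0$, and consider
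$$
\begin{aligned}
\dot x_1&=-x_1+u_1, & \dot x_3&=-x_3+x_1+\gamma(x)u_2,\\
\dot x_2&=-x_2+u_2, & \dot x_4&=-x_4+x_2 .
\end{aligned}
$$
Here $[G_1,G_2]=(\partial\gamma/\partial x_1)\epsilon_3$. If this derivative is not identically zero, $\mathcal G$ is not involutive, and no invertible static feedback linearizes the plant. On the other hand,
$$
\theta=\begin{pmatrix}0&-\gamma&1&0\\0&0&0&1\end{pmatrix},\qquad
\Omega_0=\begin{pmatrix}-1&F\gamma\\0&-1\end{pmatrix}.
$$
Thus the plant is $1$-regular everywhere. All eigenvalues of $A$ equal $-1$, so Theorem 3 applies with $k=1$ on arbitrarily large invariant ellipsoids.

Corollary 1 can be checked by hand. Put $u_2=x_3$ and $z=(x_4,\,x_2,\,x_3,\,x_1+\gamma(x)x_3)$. Then $\dot z_i=-z_i+z_{i+1}$ for $i=1,2,3$. The equation $\dot z_4=-z_4+v$ can be solved for $u_1$ near $0$, because the coefficient of $u_1$ is $1+x_3\,\partial\gamma/\partial x_1$.

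This formula relies on the special form of the plant. Corollary 1 shows that a local linearizing feedback still exists after adding arbitrary analytic terms of order two to $F$ and of order one to $G$.

## VI. Conclusion

For generic analytic plants near an equilibrium, exact bilinearization by static feedback can keep $\lfloor m/(n-m)\rfloor$ inputs and no more. With a stable nonresonant drift and a bilinear filter, the same rank condition gives exact models for small inputs on compact positively invariant parts of the basin. Two questions remain open: the smooth case with $kc\le m<kc+\min\{k,c\}$, and lower bounds for the size of the neighborhoods and of $\delta$.

## Appendix: Collection of Proofs

### A. Proof of Proposition 3

For $\eta\in\mathbb R^n$, define the $c\times m$ matrix $\tilde\Omega_i(x,\eta)$ by
$$
\tilde\Omega_i(x,\eta)w={\rm D}\theta[Gw]\,(\eta-F_i)+\theta\big({\rm D}G[\eta]\,w-{\rm D}F_i\,Gw\big),
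$$
with all functions evaluated at $x$. Differentiating the identity $\theta(X_i-F_i)=0$ in the direction $Gw$ gives
$$
\tilde\Omega_i(x,X_i(x))=\Omega_i(x). \tag{7}
$$

Suppose that $Y_j\pi=G(\pi)w$ for some function $w$. Then $Y_jY_i\pi=Y_i(G(\pi)w)-[Y_i,Y_j]\pi$. Since $\theta G=0$, the derivative of $w$ drops out of $Y_je_i(\pi)$, and we obtain
$$
Y_j\,e_i(\pi)=\tilde\Omega_i(\pi,Y_i\pi)\,w-\theta(\pi)[Y_i,Y_j]\pi . \tag{8}
$$

The fields $Y_0,\dots,Y_j$ are tangent to $H_j$. Assume inductively that $\pi$ is defined on $H_{j-1}$ near $K$ and that, for all $i<j$, we have $e_i(\pi)=0$ there and $Y_i\pi=X_i(\pi)$ on $K$. For $j=1$ this is hypothesis 1.

Let $M$ and $\rho$ be obtained by stacking $\tilde\Omega_i(\pi,Y_i\pi)$ and $\theta(\pi)[Y_i,Y_j]\pi$, respectively, for $0\le i<j$. On $H_j$, consider the equation
$$
Y_j\pi=G(\pi)w,\qquad w=\epsilon_j+M^+(\rho-M\epsilon_j). \tag{9}
$$
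By (7) and hypothesis 3, $M$ has full row rank on $K$. Hence $w$ is an analytic function of the point, of $\pi$, and of its first derivatives, near their values on $K$.

The fields $Y_i$ with $i<j$ and the brackets $[Y_i,Y_j]$ have no $\partial_{s_j}$ component, whereas $Y_js_j=1$. Thus (9) is a Cauchy–Kovalevskaya system in the variable $s_j$. With the given data on $H_{j-1}$, it has a unique analytic solution near each point of $K$. By uniqueness, these solutions glue to a solution near $K$.

By construction, $e_j(\pi)=0$. For $i<j$, the relation $Mw=\rho$ and (8) give $Y_je_i(\pi)=0$. The function $e_i(\pi)$ vanishes on $H_{j-1}$, to which $Y_j$ is transversal. It therefore vanishes on $H_j$ near $K$.

On $K$, hypothesis 2 and (7) give $\rho=M\epsilon_j$. Hence $w=\epsilon_j$ and $Y_j\pi=G_j(\pi)$ there, which completes the induction. When $K$ is a point, every step is also valid for formal power series. ∎

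### B. Proof of Theorem 1(a)

Put $b=(b_1,\dots,b_k)$. In linear coordinates with $b=(0,I_k)^\top$, the blocks $(A_{11},A_{12})$ of $A$ form a controllable pair. Choose $L$ so that all eigenvalues of $A_{11}+A_{12}L$ equal $-1$, and let $C=(-L,I_k)$. Then $Cb=I_k$, and
$$
A_0=(I-bC)A\big|_{\ker C}
$$
is similar to $A_{11}+A_{12}L$. In particular, $A_0$ is Hurwitz and nonresonant.

Take $s=Cz$, $H_0=\ker C$, and $K=\{0\}$. Normalize the model by the invertible feedback
$$
(\hat Y_1,\dots,\hat Y_k)=(Y_1,\dots,Y_k)\big(C(Y_1,\dots,Y_k)\big)^{-1},\qquad
\hat Y_0=Y_0-\sum_j(CY_0)_j\hat Y_j .
$$
Then $\hat Y_is_j=\delta_{ij}$, and $\hat Y_0|_{H_0}$ has linear part $A_0$. Let $\Phi_0$ be its Koopman linearization.

For the plant, put $\tilde F=F-(G_1,\dots,G_k)(CA+C)x$. Its linear part $\tilde A$ satisfies $C\tilde A=-C$ and $\tilde A|_{H_0}=A_0$, so all eigenvalues of $\tilde A$ equal $-1$. Let $\Phi$ be the Koopman linearization of $\tilde F$, and set $\pi_0=\Phi^{-1}\circ\Phi_0$. Then $\hat Y_0\pi_0=\tilde F(\pi_0)$, which gives hypothesis 1 of Proposition 3. Moreover, ${\rm D}\pi_0(0)$ is the inclusion of $H_0$.

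Each $\hat Y_i-Y_i$ is a combination of $Y_1,\dots,Y_k$ with coefficients vanishing at $0$. Hence $[\hat Y_i,\hat Y_j](0)\equiv[Y_i,Y_j](0)$ modulo $\mathcal G(0)$. Compatibility, together with $[Y_0,Y_j](0)=-Ab_j=[F,G_j](0)$, now gives hypothesis 2. Hypothesis 3 is assumed.

Proposition 3 yields a solution $\pi$ of (4) with ${\rm D}\pi(0)b_j=b_j$. Since $\mathbb R^n=H_0\oplus\operatorname{range}b$, we have ${\rm D}\pi(0)=I$. The assertions follow from (5). ∎

### C. Proof of Theorem 1(b)

Appendix B applies to the Taylor series of the plant and the model. By Borel's lemma, there is therefore a smooth map $\bar\pi$ with $\bar\pi(0)=0$ and ${\rm D}\bar\pi(0)=I$ such that
$$
E(\bar\pi):=(e_0(\bar\pi),\dots,e_k(\bar\pi))
$$
is flat at $0$. We will correct $\bar\pi$ by a flat function.

Put $r=(k+1)c$, and write a variation of $\pi$ as $G(\pi)w+\theta^+(\pi)\phi$. Then ${\rm D}E(\pi)$ takes the form
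$$
\mathcal L(w,\phi)=\Omega w+(Y_i\phi)_{i=0}^k+N\phi . \tag{10}
$$
Here $\Omega$ is the $r\times m$ stack of the matrices $\tilde\Omega_i(\pi,Y_i\pi)$, and $N$ is a smooth function of $\pi$ and the $Y_i\pi$. For $\pi=\bar\pi$ and $z=0$, the matrix $\Omega$ equals the stack $\Omega^\circ$ of $\Omega_0(0),\dots,\Omega_k(0)$.

We first prove an algebraic lemma. Let $T=\bigoplus_\ell T_\ell$ be the free associative real algebra on $t_0,\dots,t_k$, graded by word length. Let $\mathcal I$ be the two-sided ideal generated by the Lie brackets of length $n+1$ in these letters. Let $\sigma$ be the $r\times c$ matrix with blocks $t_0I_c,\dots,t_kI_c$.

**Lemma 1.** *If the plant is strongly $k$-regular at $0$, then for some $\ell\ge1$,*
$$
T_\ell^{\,r}=\Omega^\circ T_\ell^{\,m}+\sigma T_{\ell-1}^{\,c}+\mathcal I_\ell^{\,r}. \tag{11}
$$

*Proof.* Put $U=T/\mathcal I$. It suffices to show that the graded right $U$-module
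$$
\mathcal M=U^r/(\Omega^\circ U^m+\sigma U^c)
$$
is finite-dimensional.

The $t_i$ generate a finite-dimensional graded Lie algebra $\mathfrak n\subset U$. Choose a homogeneous basis $Z_1,\dots,Z_\nu$ of $[\mathfrak n,\mathfrak n]$ in order of nonincreasing degree. Then $[\mathfrak n,Z_l]\subset\operatorname{span}(Z_1,\dots,Z_{l-1})$. Hence each
$$
\mathcal M^{(l)}=\mathcal M/(\mathcal MZ_1+\dots+\mathcal MZ_l)
$$
is a graded $U$-module, and $Z_l$ commutes with the action of $U$ on $\mathcal M^{(l-1)}$.

The module $\mathcal M^{(\nu)}$ is the cokernel of the matrix $(\Omega^\circ,\sigma)$ over the commutative ring $\mathbb R[t_0,\dots,t_k]$. It is annihilated by the $r\times r$ minors of this matrix. By strong regularity, these minors have no common complex zero outside the origin. The Nullstellensatz shows that $\mathcal M^{(\nu)}$ is finite-dimensional.

Suppose that $\mathcal M^{(l)}=\mathcal M^{(l-1)}/\mathcal M^{(l-1)}Z_l$ is finite-dimensional. Let an indeterminate $\tau$ act on $\mathcal M^{(l-1)}$ as $Z_l$. Induction on the degree shows that $\mathcal M^{(l-1)}$ is finitely generated over $\mathbb R[\tau]$.

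The algebra $\mathfrak n$ acts linearly on the finite-dimensional $\mathbb R(\tau)$-vector space $\mathcal M^{(l-1)}\otimes_{\mathbb R[\tau]}\mathbb R(\tau)$. On this space $Z_l$ is the scalar $\tau$. It is also a sum of commutators, so its trace is zero. The space must therefore be zero. Thus $\mathcal M^{(l-1)}$ is a finitely generated torsion $\mathbb R[\tau]$-module, and so it is finite-dimensional. Descending induction on $l$ proves the lemma. ∎

*A right inverse of $\mathcal L$.* We have $\operatorname{ad}_{Y_0}^lY_j(0)=(-A)^lb_j$. By controllability, brackets of length at most $n$ span the tangent space near $0$. Choose coordinates centered at $0$ in which $Y_1=\partial/\partial z_1$. We work on a small closed ball $\mathbb B$ centered at $0$, with $\pi$ in a small $C^1$ neighborhood of $\bar\pi$.

Equation (11) expresses the surjectivity of a linear map between finite-dimensional spaces. It therefore persists for $\Omega$ near $\Omega^\circ$, with a decomposition that depends smoothly on $\Omega$.

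For a word $\omega$, let $Y_\omega$ be the corresponding composition of the $Y_i$. Let $\mathcal D$ be the class of operators
$$
f\mapsto\sum_{|\omega|<\ell}Y_\omega(\gamma_\omega f),
$$
where the matrices $\gamma_\omega$ are smooth functions of $z$ and of finitely many derivatives of $\pi$. We use two facts. First, by the Leibniz rule, moving a coefficient through a word produces only shorter words. Second, a bracket of length $n+1$ is a smooth combination of shorter brackets, so the elements of $\mathcal I_\ell$ act as operators in $\mathcal D$.

For a word $\omega$ of length $\ell$, decompose the columns of $t_\omega I_r$ according to (11), with $\Omega$ in place of $\Omega^\circ$. Substitute $Y_i$ for $t_i$, placing all coefficients to the right of the words. Then move $\Omega$ to the left. By (10) and the two facts above,
$$
Y_\omega I_r-\mathcal LQ_\omega\in\mathcal D \tag{12}
$$
for a differential operator $Q_\omega$ with coefficients of the same kind. The contribution of $N$ lies in $\mathcal D$ because the $\phi$ component of $Q_\omega$ uses only words of length $\ell-1$.

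For a family $\mathbf f=(f_\omega)_{|\omega|<\ell}$ of $\mathbb R^r$-valued functions, put $S\mathbf f=\sum_\omega Y_\omega f_\omega$. Applying (12) to the words of length $\ell$ in $S(Y_1\mathbf f)$ gives an identity
$$
S(Y_1\mathbf f)=S(\Gamma\mathbf f)+\mathcal LQ\mathbf f, \tag{13}
$$
where $\Gamma$ is a matrix and $Q$ is a differential operator, again with coefficients of that kind.

Given $g\in C^\infty(\mathbb B,\mathbb R^r)$, let $\mathbf g$ have the component $g$ at the empty word and zero elsewhere. Solve the linear ordinary differential equation
$$
\frac{\partial\mathbf f}{\partial z_1}=\Gamma\mathbf f+\mathbf g,\qquad \mathbf f|_{z_1=0}=0, \tag{14}
$$
on $\mathbb B$. By (13), $\mathcal LQ\mathbf f=S\mathbf g=g$. This defines a right inverse $R(\pi)$ of ${\rm D}E(\pi)$.

For bounded $\|\Gamma\|_{C^0}$, Gronwall's inequality and interpolation give
$$
\|\mathbf f\|_{C^a}\le C_a\big(\|\mathbf g\|_{C^a}+\|\Gamma\|_{C^a}\|\mathbf g\|_{C^0}\big).
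$$
The derivatives of $\mathbf f$ with respect to $(\Gamma,\mathbf g)$ solve equations of the form (14). Hence $(\pi,g)\mapsto R(\pi)g$ is a smooth tame map. If $g$ is flat at $0$, then (14) shows that $\mathbf f$ is flat, and so is $R(\pi)g$.

*The correction.* Let $\mathcal F\subset C^\infty(\mathbb B)$ be the space of functions that are flat at $0$. We check that it is tame. By Taylor's formula, $f\mapsto(f(e^{-j}\,\cdot))_{j\ge0}$ is a tame map into the space of sequences $(f_j)$ in $C^\infty(\mathbb B)$ with norms $\sup_je^{ja}\|f_j\|_{C^a}$. A partition of unity on the annuli $|z|\asymp e^{-j}$ gives a tame left inverse. This sequence space is tame. Indeed, $C^\infty(\mathbb B)$ is a tame direct summand of a space of Banach-valued sequences with weights $e^{la}$, and the resulting double sequences can be grouped by the value of $j+l$.

Proposition 2 therefore applies to $P(\eta)=E(\bar\pi+\eta)$, as a map from a neighborhood of $0$ in $\mathcal F^n$ to $\mathcal F^r$. Let $\kappa$ be a compactly supported cutoff function equal to $1$ near $0$. Since $P(0)$ is flat,
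$$
\big(1-\kappa(\cdot/\varepsilon)\big)P(0)\to P(0)\quad\text{in }\mathcal F^r\quad\text{as }\varepsilon\to0 .
$$
For small $\varepsilon$, the left side thus equals $P(\eta)$ for some flat $\eta$. Then $\pi=\bar\pi+\eta$ solves (4) near $0$ and has the same Taylor series as $\bar\pi$. The assertions follow from (5). ∎

### D. Proof of Theorem 2

*Part (a).* Controllability of $(A,b_1)$ is generic. Both regularity conditions are Zariski open in the $1$-jet of the plant. For strong regularity, this follows by eliminating the projective variable $\zeta$. It therefore suffices to find one example of each.

With $B=(I_m,0)^\top$, the vectors $\Omega_i(0)\epsilon_j\in\mathbb R^c$ can be prescribed arbitrarily through $A$ and the $B_j$. The only constraint is skew-symmetry in $(i,j)$ for $i,j\ge1$.

Let $m\ge kc$. For $0\le i<k$ and $1\le a\le c$, set the entry of $\Omega_i(0)$ in row $a$ and column $(a-1)k+i+1$ equal to $1$. Set all other entries to zero unless skew-symmetry forces otherwise. Order the stacked rows by the number $(a-1)k+i+1$. The first $kc$ columns then form a triangular matrix with unit diagonal, so the plant is $k$-regular.

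If $m\ge(k+1)c$, the same construction gives a $(k+1)$-regular plant, which is strongly $k$-regular.

It remains to treat strong regularity when $k<c$ and $m\ge kc+k$. Define $J:(\mathbb R^c)^{k+1}\to\mathbb R^{c-k}$ by
$$
J(\phi^0,\dots,\phi^k)_l=\sum_{i=0}^k\phi^i_{l+i},\qquad 1\le l\le c-k .
$$
For every complex $\zeta\ne0$, the map $\phi\mapsto J(\zeta_0\phi,\dots,\zeta_k\phi)$ is in echelon form with no zero row, so it is surjective. It is therefore enough to arrange that the stack of $\Omega_0(0),\dots,\Omega_k(0)$ has range $\ker J$.

This kernel has dimension $kc+k\le m$, and it contains the $k$ vectors $(\epsilon_a,0,\dots,0)$ with $c-k<a\le c$. Use these vectors as the first $k$ columns, which respects skew-symmetry. Choose the remaining columns to complete a spanning set.

*Part (b).* We need the following lemma, in which $\chi(t)=t^3(t^2+1)(t^2+4)(t^2+9)$.

**Lemma 2.** *Every nonzero finite-dimensional real Lie algebra contains an element $Z\ne0$ with $\chi(\operatorname{ad}Z)=0$.*

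*Proof.* If the algebra is not semisimple, take $Z\neq0$ in an abelian ideal. Then $(\operatorname{ad}Z)^2=0$.

If it is semisimple and noncompact, a Cartan decomposition provides $H\ne0$ such that $\operatorname{ad}H$ is diagonalizable over $\mathbb R$. Let $Z$ be an eigenvector whose eigenvalue $a\neq0$ has the largest modulus. Since $\operatorname{ad}Z$ shifts the eigenvalues of $\operatorname{ad}H$ by $a$, we have $(\operatorname{ad}Z)^3=0$.

If it is compact semisimple, take ${\rm i}$ times a coroot. Then $\operatorname{ad}Z$ is semisimple, and its eigenvalues are ${\rm i}$ times Cartan integers, which lie in $\{0,\pm1,\pm2,\pm3\}$. ∎

*Step 1: bilinearity forces finite dimension.* Let $Y_0=F+G\alpha$ and $Y_j=G\beta\epsilon_j$ be the closed-loop fields, and let $\psi$ be as in Definition 1. The span of $1$ and the components of $\psi$ is invariant under each $Y_i$, acting in the sense of distributions. It is thus a finite-dimensional representation of the Lie algebra generated by the $Y_i$.

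If an element $Y$ acts as zero, the continuous map $\psi$ is constant along the trajectories of $Y$. Injectivity of $\psi$ gives $Y=0$. The Lie algebra is therefore finite-dimensional. For smooth embeddings this is [2, Theorem 1]. It remains to exclude finite-dimensional Lie algebras.

*Step 2: a small set of jets.* Put $d_\ell=\binom{n+\ell}{n}$. Let $\mathcal Y$ be the set of $\ell$-jets at $0$ of tuples $(Y_0,\dots,Y_k)$ that satisfy $\chi(\partial_1)Y_i=0$ in some coordinates centered at $0$.

Such a jet is a rational function of two pieces of data. The first is the $(\ell+1)$-jet of the coordinate change. The second is the $\ell$-jet of the initial data for this ninth-order equation, which consist of $9n(k+1)$ functions of $n-1$ variables. Hence $\mathcal Y$ is semialgebraic, and
$$
\dim\mathcal Y\le n\,d_{\ell+1}+9n(k+1)\binom{n-1+\ell}{n-1}=n\,d_\ell+O(\ell^{n-1}).
$$

Denote the first $m$ rows of a vector or matrix by a prime, and the last $c$ rows by a double prime. Consider all $\ell$-jets of pairs $(F,G)$ with $G'(0)$ invertible, without requiring $F(0)=0$. The jets of $F'$, $G'$, $g=G''(G')^{-1}$, and $f=F''-gF'$ are coordinates on this set. Closed-loop fields satisfy
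$$
Y_0''=f+gY_0',\qquad Y_j''=gY_j'\quad(1\le j\le k). \tag{15}
$$

Fix a jet in $\mathcal Y$ with $Y_1'(0),\dots,Y_k'(0)$ linearly independent. Then (15) defines an affine subspace of codimension $(k+1)c\,d_\ell$ in the jets of $(f,g)$. Let $\Sigma$ be the set of plant jets that satisfy (15) for at least one such element of $\mathcal Y$. It is semialgebraic, and
$$
\operatorname{codim}\Sigma\ge(k+1)c\,d_\ell-\dim\mathcal Y\ge(kc-m)\,d_\ell-O(\ell^{n-1}).
$$
Since $kc>m$, we can fix $\ell$ so that this codimension exceeds $n$. The Zariski closure of $\Sigma$ has the same dimension as $\Sigma$, so it does not contain the subspace $\{F(0)=0\}$. Hence some polynomial $\mathcal P$ vanishes on $\Sigma$ but not identically on that subspace.

*Step 3: conclusion.* Suppose that $\mathcal P\cdot\det G'(0)$ does not vanish at the jet of the plant, and fix a feedback (3). On a small neighborhood $V$ of $0$, the matrix $G'$ is invertible, $\beta$ has rank $k$, and $\mathcal P$ does not vanish at the translated jet of the plant at any point.

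If the closed-loop Lie algebra on $V$ were finite-dimensional, Lemma 2 would give an element $Z$ that is nonzero at some $x\in V$. In coordinates centered at $x$ with $Z=\partial_1$, we would have $\chi(\partial_1)Y_i=0$ for all $i$. The jet of the plant at $x$ would then lie in $\Sigma$, a contradiction. ∎

### E. Proof of Theorem 3

The basin of $0$ is contractible, so the annihilator of $\mathcal G$ has a continuous frame over it. Approximating this frame by polynomials near $\mathbb X$ and projecting orthogonally onto the annihilator gives an analytic $\theta$ near $\mathbb X$.

Let $\psi$ be the Koopman linearization of $F$. Choose $\mu>0$ so that $\Lambda=\operatorname{diag}(A,-\mu I)$ is nonresonant. This excludes only countably many values.

*Step 1: the model.* Let $\bar Y_i$ be the vector fields of (2). The combined system (2), (6) has the fields
$$
Y_0=\bar Y_0-\mu p\cdot\partial_p-\mu q\cdot\partial_q-\sum_jp_j\partial_{q_{0j}},\qquad
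Y_j=\bar Y_j+\partial_{p_j}+\sum_{1\le i<j}p_i\partial_{q_{ij}} .
$$
Take $y=(z,q)$, $s=p$, and $K=\psi(\mathbb X)\times\{0\}$. The fields $\hat Y_0=Y_0+\mu\sum_jp_jY_j$ and $\hat Y_j=Y_j$ satisfy $\hat Y_ip_j=\delta_{ij}$. On $H_0=\{p=0\}$, we have $\hat Y_0=(Az,-\mu q)$ and
$$
[\hat Y_i,\hat Y_j]=E_{ij}+\partial_{q_{ij}},\qquad 0\le i<j\le k, \tag{16}
$$
where $E_{0j}=[\bar Y_0,\bar Y_j]-\mu\bar Y_j$ and $E_{ij}=[\bar Y_i,\bar Y_j]$ for $i\ge1$. Each bracket thus has its own $q$ direction, which we use to absorb the mismatch with the plant.

*Step 2: the Cauchy data.* Near $\mathbb X$, define the analytic vector fields
$$
W_{ij}=\theta^+\theta\big([X_i,X_j]-\psi^*E_{ij}\big),\qquad
V_{ij}=W_{ij}-G\,\Omega_0^+\,\theta\big([F,W_{ij}]-\mu W_{ij}\big),
$$
where $\psi^*$ denotes pullback. Both vanish at $0$, because (2) is the Taylor model and ${\rm D}\psi(0)=I$. Since $\theta[F,Gw]=\Omega_0w$ for every function $w$, there are analytic functions $a_{ij}$ such that
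$$
[F,V_{ij}]-\mu V_{ij}=Ga_{ij},\qquad \psi^*E_{ij}+V_{ij}-[X_i,X_j]\in\mathcal G . \tag{17}
$$

Put
$$
\tilde F(x,q)=\Big(F+\sum q_{ij}Ga_{ij},\,-\mu q\Big),\qquad
\Theta(x,q)=\Big(x+\sum q_{ij}V_{ij}(x),\,q\Big).
$$
The map $\Theta$ is a diffeomorphism near $\mathbb X\times\{0\}$. By the first relation in (17),
$$
\Xi:=\Theta^*\tilde F=\big(F(x)+O(|q|^2),\,-\mu q\big).
$$
This field has linear part $\Lambda$, and its basin is an open set containing $\mathbb X\times\{0\}$. Let $\Phi$ be its Koopman linearization.

We claim that $\Delta:=\Phi-(\psi(x),q)$ is $O(|q|^2)$. The map $\Delta$ has zero $1$-jet at the origin, and $\Xi\Delta-\Lambda\Delta=O(|q|^2)$. The field $\Xi$ preserves the ideal $(q)^2$. By nonresonance, the lowest-order part of the operator $\Xi-\Lambda$ is invertible in each degree at least two, and it remains invertible modulo this ideal. Induction on the degree shows that the Taylor series of $\Delta$ lies in $(q)^2$. The set $\mathbb X$ is connected, since all its trajectories remain in it and tend to $0$. Analyticity therefore gives the claim near $\mathbb X\times\{0\}$.

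Let $\pi_0$ be the $x$ component of $\Theta\circ\Phi^{-1}$. The latter map conjugates $\hat Y_0|_{H_0}$ to $\tilde F$ and preserves $\{q=0\}$, so hypothesis 1 of Proposition 3 holds. By the claim,
$$
\pi_0(\psi(x),q)=x+\sum q_{ij}V_{ij}(x)+O(|q|^2).
$$
Thus (16) and the second relation in (17) give hypothesis 2. Hypothesis 3 is assumed. We obtain an analytic solution $\pi(z,\xi)$ of (4) near $K$, with $Y_i\pi=X_i(\pi)$ on $K$.

*Step 3: the closed loop.* The map $\Pi(z,\xi)=(\pi(z,\xi),\xi)$ is injective on the compact set $K$, and its derivative is invertible there. It is therefore a diffeomorphism from a neighborhood of $K$ onto a neighborhood $\mathbb W$ of $\mathbb X\times\{0\}$. At the origin,
$$
\partial_{q_{ij}}\pi=V_{ij}(0)=0,\qquad \partial_{p_j}\pi=G_j(0)-b_j=0,
$$
so ${\rm D}\Pi(0)=I$. Define $\psi^\xi$ by $\Pi^{-1}(x,\xi)=(\psi^\xi(x),\xi)$, and define the feedback by
$$
Y_0\pi=(F+G\alpha)\circ\Pi,\qquad Y_j\pi=(G\beta\epsilon_j)\circ\Pi .
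$$
Then $\Pi$ conjugates (2), (6) to the closed loop. This proves properties 1 and 2.

Finally, the system (2), (6) has a Hurwitz linear drift and affine input fields, and its unforced trajectories starting in $K$ stay in $K$. A quadratic Lyapunov function for the drift shows that, for small $\delta$, inputs with $\|v\|_\infty\le\delta$ change these trajectories by $O(\delta)$, uniformly in $t\ge0$. This proves property 3. ∎
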